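# Fast Rates in an Unknown Geometry: Learning the Best Preconditioner without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online proximal gradient converges at a rate of about $L^2/(\beta T)$ when the expected objective grows quadratically around its minimizer. The constant $L^2/\beta$ depends on the coordinates. It can exceed the affine-invariant constant $\Delta$ of the best preconditioner by an arbitrarily large factor $\kappa$. For smooth problems, $\Delta$ is the Cramér–Rao trace, and iterate averaging attains it. We show that smoothness is not needed. A proximal method that is given no information about the preconditioner has error $O(\Delta\ln\ln T/T)$ at all but $O(d\ln^2\kappa)$ dyadic time scales in dimension $d$, and keeps the usual guarantee at the remaining ones. We also show that this number of exceptions is optimal in $d$, up to logarithmic factors. For every algorithm, there is a single problem on which it loses the whole factor $\kappa$, up to a constant, at $d/\mathrm{poly}(\kappa)$ different scales.

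## 1. Introduction

Stochastic gradient methods are the standard tool for learning from large data sets, and their speed is governed by curvature. Individual losses are rarely strongly convex, but their expectation often is. Qu, Xu & Ong (2016) showed that curvature of the expectation at the optimum is enough for a fast rate. If subgradients are bounded by $L$ and the expected loss is locally strongly convex with parameter $\beta$, then Online Proximal Gradient (OPG) has error $O(L^2\ln T/(\beta T))$. They obtained similar rates for dual averaging and ADMM. No derivative of the loss has to exist.

This analysis applies in every Euclidean norm, and the choice of norm matters. Consider a quadratic with Hessian $\mathrm{diag}(1/d,1,\dots,1)$ and noise of identity covariance. The constant $L^2/\beta$ is at least $d^2$, whereas a suitable preconditioner gives a constant $\Delta$ of order $d$. The right preconditioner depends on the unknown distribution. For smooth problems, averaging finds it implicitly, because the iteration is asymptotically linear. Under local strong convexity alone there is nothing to linearize, and the objective may look different at every distance from the optimum. Can the rate $\Delta/T$ still be attained?

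We show that it can, apart from a bounded number of time scales. Put $\kappa=L^2/(\beta\Delta)$.

1. We give a variant of OPG that audits its past runs and corrects its metric. Its error is $O(\Delta\ln\ln T/T)$, with a universal constant, outside $O(d\ln^2\kappa)$ dyadic ranges of $T$ (Theorem 1). Up to this constant and the iterated logarithm, it eventually attains the Polyak–Ruppert rate with no differentiability assumption.
2. Every algorithm can be forced to have error $\Omega(L^2/(\beta T))$ at $d/\mathrm{poly}(\kappa)$ prescribed horizons of one problem (Theorem 2). Thus the number of exceptional scales must grow essentially linearly with $d$, and exceptions can occur after exponentially many samples.

We close this section with related work. Rates of order $L^2/(\beta T)$ in a known norm are due to Hazan & Kale (2014), Juditsky & Nesterov (2014) and Rakhlin et al. (2012). We use the restart scheme of the first two papers. The trace rate goes back to Ruppert (1988) and Polyak & Juditsky (1992). Its finite-sample versions need regularity of the Hessian (Frostig et al., 2015; Jiang & Pananjady, 2026). Its constrained and nonsmooth versions need smoothness along an active manifold (Duchi & Ruan, 2021; Davis et al., 2024).

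Without smoothness, full-matrix methods such as MetaGrad adapt to the norm at the cost of a factor of order $d\ln T$ at every horizon (van Erven & Koolen, 2016; Koolen et al., 2016). Theorem 1 removes this factor at all but finitely many scales. Carmon & Hinder (2024) study the price of unknown scalar parameters, and Lawrence et al. (2025) adapt to three given norms. Vary et al. (2026) show that SGD with a badly chosen fixed preconditioner can lose a condition number. Our lower bound applies to all algorithms.

## 2. Problem setup and notations

We consider
$$\min_{w\in\Omega}G(w):=F(w)+r(w),$$
where $\Omega\subset\mathbb R^d$ is compact and convex and $F,r:\mathbb R^d\to\mathbb R$ are convex. The set $\Omega$ and the regularizer $r$ are known. A query at $w\in\Omega$ returns a fresh random vector $g(w)$ with $Eg(w)\in\partial F(w)$. The main example is $g(w)=f'(w,z)$ with $F(w)=E_zf(w,z)$. An algorithm chooses its queries adaptively and reports $\hat w_T\in\Omega$ after $T$ of them.

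Let $w^*$ be the minimizer and $\mathcal E(w)=G(w)-G(w^*)$. We write $|\cdot|$ for the standard Euclidean norm, $\mathbb B$ for its unit ball, and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** For all $w\in\Omega$, we have $|g(w)|\le L$ almost surely and $\mathcal E(w)\ge\frac\beta2|w-w^*|^2$.

**Assumption 2.** There are $H\succ0$ and $\rho\in(0,\infty]$ such that, for all $w\in\Omega$ with $|w-w^*|\le\rho$,
$$\mathcal E(w)\ge\tfrac12\|w-w^*\|_H^2,\qquad E\|g(w)\|_{H^{-1}}^2\le\Delta .$$

We make three remarks.

1. Assumption 1 follows from the assumption of Qu et al. (2016). It implies Assumption 2 with $H=\beta I$ and $\Delta=L^2/\beta$. Assumption 2 therefore only records how much a better norm would gain. We suppose that the gain $\kappa=L^2/(\beta\Delta)$ is at least 2.
2. The infimum of the admissible $\Delta$ is affine invariant. Suppose that $r=0$, that $w^*$ is interior, that $F$ has a Hessian $H_*$ at $w^*$, and that $Eg(w)g(w)^\top\to\Sigma$ as $w\to w^*$. Then every $\Delta>\mathrm{tr}(H_*^{-1}\Sigma)$ is admissible.
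3. Algorithms receive the scalars $L,\beta,\Delta$. They know neither $H$ nor $\rho$.

## 3. Online Proximal Gradient with an audited metric

By rescaling $w$ and $G$, we take $L=\beta=1$ in the algorithm and its analysis. Then $\Delta=1/\kappa$.

The routine $\mathrm{OPG}(x,X,A,\eta,n)$ sets $w_0=x$ and $g_0=0$. For $t=1,\dots,n$, it computes
$$w_t=\arg\min_{w\in X}\Big\{\langle g_{t-1},w\rangle+r(w)+\frac1{2\eta}\|w-w_{t-1}\|_{A^{-1}}^2\Big\},\qquad g_t=g(w_t).$$
It returns $\frac1n\sum_{t=1}^nw_t$ and records $S=\frac1n\sum_{t=1}^ng_tg_t^\top$.

Fix $\delta\in(0,1)$ and define
$$h=\lceil\log_2\kappa\rceil,\qquad \ell_k=\ln\frac{3(k+1)^3}{\delta},\qquad \tau_k=7\sqrt{\ell_k/2^k},\qquad C_0=10^5 .$$
Start with $A=I$ and the estimate $y_0\in\arg\min_\Omega r$. Epoch $k=1,2,\dots$ consists of the following steps. If $k<h$, it performs only the first step and reports $y_k$.

1. **Reference run.** Set $y_k=\mathrm{OPG}(y_{k-1},\Omega,I,8/2^k,2^k)$.
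2. **Preconditioned runs.** Let $X_k=\Omega\cap(y_k+\tau_k\mathbb B)$ and $x_0=y_k$. Put $n_j=2^{k-h+j}$ and $\varepsilon_j=C_0\ell_k/(\kappa n_j)$. For $j=1,\dots,h$, set
$$x_j=\mathrm{OPG}\big(x_{j-1},X_k,A,360/(\kappa n_j),n_j\big),$$
and call the recorded matrix $S_j$.
3. **Report.** Query $2^k$ independent uniform points of the segment $[y_k,x_h]$. Average $\langle g,x_h-y_k\rangle$ over the answers and add $r(x_h)-r(y_k)$. Report $x_h$ if the result is at most $C_0\ell_k/2^k$, and report $y_k$ otherwise.
4. **Audit.** Audit epoch $k-2h$, provided that $k-2h\ge h$ and $A$ has not been updated since that epoch began.

The audit of an epoch $k$ uses its stored $x_j,S_j,\varepsilon_j$ and the later reference point $y_{k+2h}$. Put
$$p_j=\sqrt{\kappa/(4\varepsilon_j)}\,(x_j-y_{k+2h}).$$
For $j=1,\dots,h$, apply the following tests in order, and stop at the first update.

- If $\|p_{j-1}\|_{A^{-1}}^2>20$, update $A\leftarrow A+p_{j-1}p_{j-1}^\top$.
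- If $\mathrm{tr}(AS_j)>120$, update $A^{-1}\leftarrow A^{-1}+S_j/6$.

After an update, clip the eigenvalues of $A$ to $[1,3\kappa]$. The estimate $\hat w_T$ is the most recently reported point. Note that an audit makes no queries.

### 3.1. Stochastic convergence result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\ell(T)=1+\ln(\ln(3T)/\delta)$. With probability at least $1-\delta$, both statements below are true.*

*(i) For all $T\ge1$, we have $\mathcal E(\hat w_T)\le CL^2\ell(T)/(\beta T)$.*

*(ii) We have*
$$\mathcal E(\hat w_T)\le C\,\frac{\Delta\,\ell(T)}{T}$$
*for every $T$ such that $\lfloor\log_2T\rfloor$ lies outside a random set of size at most*
$$C\Big(d\ln^2\kappa+\ln\big(2+\tfrac{L}{\beta\rho}\big)+\ln\ln\tfrac3\delta\Big).$$

The bound on the exceptional set does not depend on the horizon. In particular, with probability at least $1-\delta$,
$$\limsup_{T\to\infty}\frac{T\,\mathcal E(\hat w_T)}{\ln\ln T}\le C\Delta .$$
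Part (i) uses only Assumption 1, so it remains valid if the input $\Delta$ is too optimistic.

### 3.2. Roadmap of the proof

A preconditioned run can fail for two reasons: its gradients are too long in the current metric, or its starting point is too far from $w^*$. The second reason is not visible at the time. It becomes visible $2h$ epochs later, when the reference run has located $w^*$ accurately. The *first* failure in an epoch supplies a direction in which $A$ is certainly wrong, and a potential function limits the number of such failures.

Define $Q=2\kappa(H+I)^{-1}+I$. The two assumptions give, for $w\in\Omega$ with $|w-w^*|\le\rho$,
$$I\preceq Q\preceq3\kappa I,\qquad E\|g(w)\|_Q^2\le3,\qquad\|w-w^*\|_{Q^{-1}}^2\le\frac{2\mathcal E(w)}\kappa.\tag{1}$$

The first lemma is a standard proximal estimate. As in Qu et al. (2016), the curvature absorbs the martingale term.

**Lemma 1.** *Consider a run of OPG with $w^*\in X$ and output $x^+$. Let $E_t$ denote expectation given everything before $g_t$ is drawn, and put $\xi_t=\langle E_tg_t-g_t,w_t-w^*\rangle$. Suppose that $E_te^{\lambda\xi_t}\le e^{\lambda\mathcal E(w_t)/2}$ for a fixed $\lambda>0$ and all $t$. Then, with probability at least $1-e^{-\ell}$,*
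$$\mathcal E(x^+)\le\frac{\|x-w^*\|_{A^{-1}}^2}{\eta n}+\eta\,\mathrm{tr}(AS)+\frac{2\ell}{\lambda n}.$$

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_{A^{-1}}$. For $0\le t<n$, optimality of $w_{t+1}$ gives
$$\langle g_t,w_{t+1}-w^*\rangle+r(w_{t+1})-r(w^*)\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2-\|w_{t+1}-w_t\|^2}{2\eta}.$$
Add the inequality $\langle g_t,u\rangle\le\frac\eta2\|g_t\|_A^2+\frac1{2\eta}\|u\|^2$, with $u=w_t-w_{t+1}$ for $t<n$ and $u=w_n-w^*$ for $t=n$. Summing and using convexity of $F$, we get
$$\sum_{t=1}^n\mathcal E(w_t)\le\frac{\|x-w^*\|^2}{2\eta}+\frac{\eta n}2\mathrm{tr}(AS)+\sum_{t=1}^n\xi_t .$$
Markov's inequality for the exponential supermartingale gives $\sum\xi_t\le\frac12\sum\mathcal E(w_t)+\ell/\lambda$ with probability at least $1-e^{-\ell}$. Rearrange and apply Jensen's inequality. □

Let $k_0$ be the least integer such that $\tau_k\le\min\{1/\kappa,\rho/2\}$ for all $k\ge k_0$. Then
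$$h\le k_0\le C\big(\ln\kappa+\ln(2+1/\rho)+\ln\ln(3/\delta)\big).$$

**Lemma 2.** *With probability at least $1-\delta$, the following hold.*

*(a) For all $k$, we have $\mathcal E(y_k)\le24\ell_k/2^k$, and hence $|y_k-w^*|\le\tau_k$.*

*(b) For all $k\ge h$, the number computed in Step 3 is within $10\ell_k/2^k$ of $G(x_h)-G(y_k)$.*

*(c) For all $k\ge k_0$ and $1\le j\le h$, we have $\mathrm{tr}(QS_j)\le6$ and*
$$\mathcal E(x_j)\le\frac\kappa{360}\|x_{j-1}-w^*\|_{A^{-1}}^2+\frac{360\,\mathrm{tr}(AS_j)+24\ell_k}{\kappa n_j}.$$

*Proof.* (a) Since $y_0$ minimizes $r$, we have $\mathcal E(y_0)\le|y_0-w^*|\le\sqrt{2\mathcal E(y_0)}$. Thus $\mathcal E(y_0)\le2$. Hoeffding's lemma gives
$$E_te^{\lambda\xi_t}\le e^{\lambda^2|w_t-w^*|^2/2}\le e^{\lambda^2\mathcal E(w_t)}.$$
Lemma 1 with $\lambda=1/2$ yields $\mathcal E(y_k)\le\frac14\mathcal E(y_{k-1})+12\ell_k/2^k$, and (a) follows by induction.

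(b) The estimate is unbiased, and the averaged terms lie in $[-\tau_k,\tau_k]$. By Hoeffding's inequality, (b) fails in epoch $k$ with probability at most $2e^{-\ell_k}$.

(c) Condition on the history up to $y_k$, and suppose $|y_k-w^*|\le\tau_k$. Then $w^*\in X_k$, and (1) holds throughout $X_k$. The variable $Y=\langle g_t,w_t-w^*\rangle$ satisfies $|Y|\le2/\kappa$ and $E_tY^2\le6\mathcal E(w_t)/\kappa$. Take $\lambda=\kappa/12$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$E_te^{\lambda\xi_t}\le e^{\lambda^2E_tY^2}\le e^{\lambda\mathcal E(w_t)/2}.$$
Lemma 1 gives the bound on $\mathcal E(x_j)$.

Next, $\|g_t\|_Q^2/(3\kappa)$ lies in $[0,1]$ and has conditional mean at most $1/\kappa$. Use $e^s\le1+(e-1)s$ on $[0,1]$ and Markov's inequality. With probability at least $1-e^{-\ell_k}$,
$$\mathrm{tr}(QS_j)\le3(e-1)+3\kappa\ell_k/n_j\le6,$$
because $n_j\ge2^k/\kappa\ge49\kappa\ell_k$.

The failure probabilities in epoch $k$ total at most $3(k+1)e^{-\ell_k}=\delta/(k+1)^2$. Their sum is less than $\delta$. □

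The updates of $A$ are space dilations in the sense of Shor (1985). We measure their progress by the symmetric Stein divergence (Sra, 2016), much as Byrd & Nocedal (1989) do for quasi-Newton updates:
$$\Psi(A)=2\ln\det\frac{A+Q}2-\ln\det A-\ln\det Q .$$

**Lemma 3.** *Let $I\preceq A\preceq3\kappa I$ and $Z\succeq0$. Then $0\le\Psi(A)\le d\ln(3\kappa)$. Each of the following updates, followed by clipping, decreases $\Psi$ by at least 1:*

- *$A\leftarrow A+Z$, if $\mathrm{tr}(Q^{-1}Z)\le1$ and $\mathrm{tr}(A^{-1}Z)>20$;*
- *$A^{-1}\leftarrow A^{-1}+Z$, if $\mathrm{tr}(QZ)\le1$ and $\mathrm{tr}(AZ)>20$.*

*Proof.* We have $\Psi(A)=\sum_i\ln\frac{(1+\mu_i)^2}{4\mu_i}$, where $\mu_i\in[1/(3\kappa),3\kappa]$ are the eigenvalues of $Q^{-1}A$. This proves the bounds. It also shows that $\Psi$ is unchanged when both $A$ and $Q$ are inverted, so it suffices to treat the first update. For that update,
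$$\begin{aligned}\Psi(A+Z)-\Psi(A)&=2\ln\det\big(I+(A+Q)^{-1}Z\big)-\ln\det(I+A^{-1}Z)\\&\le2\,\mathrm{tr}(Q^{-1}Z)-\ln\big(1+\mathrm{tr}(A^{-1}Z)\big)\le2-\ln21<-1 .\end{aligned}$$

For clipping, suppose $Q\succeq\alpha I$ and $u$ is a unit eigenvector of $A$ with eigenvalue $\mu<\alpha$. The derivative of $\Psi$ in the direction $uu^\top$ is
$$2u^\top(A+Q)^{-1}u-\frac1\mu\le\frac2{\mu+\alpha}-\frac1\mu<0 .$$
Raising eigenvalues to $\alpha$ therefore does not increase $\Psi$. Apply this to $(A,Q)$ with $\alpha=1$, and to their inverses with $\alpha=1/(3\kappa)$. □

*Proof of Theorem 1.* Work on the event of Lemma 2. Epoch $k$ uses between $2^k$ and $4\cdot2^k$ queries. If it is the last epoch to have reported by time $T$, then $2^k\le T<16\cdot2^k$. By (a) and (b), its reported point has error at most $(C_0+34)\ell_k/2^k$. This proves (i).

Consider the audit of an epoch $k\ge k_0$. Since $\ell_{k+2h}\le\ell_{3k}\le3\ell_k$, for every $j\le h$ we have
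$$|y_{k+2h}-w^*|^2\le\frac{147\,\ell_k}{\kappa^22^k}\le\frac{\varepsilon_j}{4\kappa}.\tag{2}$$

We claim that $\mathcal E(x_j)\le\varepsilon_j$ if the first $j$ pairs of tests trigger no update. For $j=0$, this follows from (a). For $j\ge1$, the first test, (2) and $A\succeq I$ give
$$\|x_{j-1}-w^*\|_{A^{-1}}^2\le\big(2\sqrt{20}+\tfrac12\big)^2\frac{\varepsilon_{j-1}}\kappa\le\frac{180\,\varepsilon_j}\kappa .$$
The second test and (c) then yield
$$\mathcal E(x_j)\le\frac{\varepsilon_j}2+\frac{43200+24\ell_k}{\kappa n_j}\le\varepsilon_j .$$

Suppose the audit makes an update with $p_{j-1}$. The claim gives $\mathcal E(x_{j-1})\le\varepsilon_{j-1}$. By (1) and (2),
$$\|p_{j-1}\|_{Q^{-1}}\le\big(\sqrt2+\tfrac12\big)/2<1.$$
If instead it makes an update with $S_j$, then $\mathrm{tr}(QS_j/6)\le1$ by (c). Lemma 3 applies in both cases. Hence the audits of all epochs $k\ge k_0$ together make at most $d\ln(3\kappa)$ updates.

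Now let $k\ge k_0+2h$, and suppose that no update occurs in epochs $k,\dots,k+2h$. Then epoch $k$ is audited and passes all tests, so
$$\mathcal E(x_h)\le\varepsilon_h=\frac{C_0\ell_k}{\kappa2^k}.$$
By (b) and $\kappa\ge2$, Step 3 reported $x_h$. This covers all but at most $k_0+2h+(2h+1)\,d\ln(3\kappa)$ epochs. Each epoch accounts for at most four values of $\lfloor\log_2T\rfloor$, which proves (ii). □

## 4. Exceptional scales cannot be avoided

A matrix has only $d^2$ entries, so one might expect to learn it once from polynomially many samples. We show that this is impossible.

### 4.1. Lower bound result

**Theorem 2.** *There are universal constants $c,C$ with the following property. Let $L,\beta>0$ and $\kappa\ge2$, and let $N$ be the least power of two above $C\kappa\ln^3\kappa$. Fix integer horizons and a dimension with*
$$T_0=1,\qquad T_k\ge N^7T_{k-1}\quad(1\le k\le K),\qquad d\ge CN^3\ln T_K .$$
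*For every randomized algorithm, there is a problem on a ball, with $r=0$, that satisfies Assumptions 1 and 2 with $\Delta=L^2/(\kappa\beta)$ and $\rho=\infty$, and on which*
$$P\Big(\mathcal E(\hat w_{T_k})\ge\frac{cL^2}{\beta T_k}\ \text{ for all }k=1,\dots,K\Big)\ge0.9 .$$

With $K=1$, the theorem says that the existence of a norm that is $\kappa$ times better is worth only a constant factor at a prescribed horizon.

With $T_k=N^{7k}$, it gives $K=\lfloor d/(7CN^3\ln N)\rfloor$ bad horizons, at which $\ln\ln T_k=O(\ln d)$. Take $\kappa=\ln^2d$ with $d$ large and $\delta$ constant. Then every algorithm, on some problem, violates the error bound of Theorem 1(ii) at $d/\mathrm{polylog}(d)$ scales. The algorithm of Section 3 violates it at only $O(d(\ln\ln d)^2)$ scales.

### 4.2. Roadmap of the proof

At each scale we plant a chain of $N$ directions that must be found in order, as in Nemirovski (1994). A distance penalty supplies the quadratic growth without exposing later directions; it is inspired by the wall function of Bubeck et al. (2019). The chain is short in a norm built from dyadic intervals, the factorization familiar from continual counting (Dwork et al., 2010). Finally, each direction is concealed in a small random subspace, so that bounded noise can delay its discovery.

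By scaling, it suffices to treat one pair $(L,\beta)$. Throughout, $N=2^m$ exceeds a large universal constant. We use two standard consequences of concentration on the sphere (Ball, 1997; Vershynin, 2018). Let $v$ be uniform on the unit sphere of $\mathbb R^b$, and let $\Pi$ project onto a uniformly random $p$-dimensional subspace of $\mathbb R^n$. For a fixed vector $y$ in the corresponding space,
$$P\big(\langle y,v\rangle>\gamma|y|\big)\le e^{-\gamma^2b/2},\qquad P\Big(|\Pi y|>C\sqrt{\tfrac{p+t}n}\,|y|\Big)\le e^{-t}.\tag{3}$$

**The objective.** Set $\gamma=1/16$, $a_0=1$, $R_{K+1}=0$ and, for $1\le k\le K$,
$$a_k=\gamma\sqrt{\frac N{32T_k}},\qquad R_k=\frac{a_{k-1}}{N^2},\qquad \nu_k=\frac{R_{k+1}}{a_k},\qquad b_k=\Big\lceil\frac{16}{\gamma^2}\ln\frac1{a_k}\Big\rceil .$$
Then $a_k\le N^{-3}a_{k-1}$, $R_k\ge Na_k$, $\nu_k\le N^{-2}$ and $a_kb_k\le1$. Both $K$ and $b_k$ are $O(\ln T_K)$. Let $\Omega=R_1\mathbb B$.

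Generate blocks $k=1,\dots,K$ in order. In block $k$, for $j=1,\dots,N$, choose $U_{k,j}$ uniformly among the $b_k$-dimensional subspaces orthogonal to $U_{k,1},\dots,U_{k,j-1}$ and to all vectors $v_{l,i}$ with $l<k$. Then choose $v_{k,j}$ uniformly on the unit sphere of $U_{k,j}$. The orthogonal complements used here have dimension at least $d/2$, and the vectors $v_{k,j}$ are orthonormal. Put
$$u_0=0,\qquad u_k=u_{k-1}+a_k\sum_{j=1}^Nv_{k,j},\qquad w^*=u_K .$$
Note that $|w^*-u_k|\le R_{k+1}$ for all $k$.

Within a block, we drop the index $k$ from vectors, sets and auxiliary functions. Let $P_j$ project onto $U_j$, let $s_j=v_1+\dots+v_j$, and let $U_{N+1}=\{0\}$. For $1\le j\le N+1$, define
$$B_j=s_{j-1}+\gamma(U_j\cap\mathbb B)+\Big(\nu_k+\gamma\,\frac{N+1-j}N\Big)\mathbb B .$$
Let $\mathcal C_J=\mathrm{conv}(B_1\cup\dots\cup B_J)$ and $\mathcal C=\mathcal C_{N+1}$. Define
$$q_j(x)=\frac12-\frac j{4N}-\langle x,v_j\rangle+\gamma|P_jx|,$$
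$$\phi(x)=\max\Big\{0,\ \frac{|x|}{\sqrt N}-2,\ \frac{1-\nu_k-\langle x,v_N\rangle}8,\ \max_{j\le N}q_j(x),\ \max_{j\le N}\big(2|P_jx|-3\big)\Big\}.$$
With $x=(w-u_{k-1})/a_k$, set
$$F_k(w)=a_kR_k\,\mathrm{dist}(x,\mathcal C)+a_k^2\phi(x),\qquad F=\max_kF_k .$$

Each $F_k$ is convex, nonnegative and $2R_k$-Lipschitz. All pieces of $\phi$ are nonpositive on $B_{N+1}$, so
$$F_k=0\quad\text{on }u_k+R_{k+1}\mathbb B.\tag{4}$$
In particular, $F(w^*)=0$.

**The good norm.** For a dyadic interval $D\subset\{1,\dots,N\}$, let $v_{k,D}=\sum_{j\in D}v_{k,j}$. In this section,
$$Q=I+\sum_k\sum_D\Big(1+\log_2\frac N{|D|}\Big)^2v_{k,D}v_{k,D}^\top .$$
It satisfies
$$I\preceq Q\preceq13N\,I,\qquad v_j^\top(Q-I)v_j\le m^3,\qquad\|s_N-s_j\|_{Q^{-1}}^2\le2.\tag{5}$$
The first two bounds follow from $\sum_{i\ge0}(i+1)^22^{-i}=12$ and $\sum_{i=0}^m(i+1)^2\le m^3$. For the third, split $\{j+1,\dots,N\}$ into dyadic intervals of distinct lengths. Cauchy–Schwarz then gives $\langle y,s_N-s_j\rangle^2\le\|y\|_Q^2\sum_{i\ge0}(i+1)^{-2}$ for every $y$.

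**Lemma 4.** *For all $w\in\Omega$, we have $F(w)\ge\|w-w^*\|_{Q^{-1}}^2/384$.*

*Proof.* Fix a block and let $d_x=\mathrm{dist}(x,\mathcal C)$. Write the point of $\mathcal C$ nearest to $x$ as $z=(1-\lambda)z'+\lambda z''$, with $z'\in B_{N+1}$, $z''\in\mathcal C_N$ and $\lambda\in[0,1]$. By (5) and the definition of the sets $B_j$,
$$\|z''-s_N\|_{Q^{-1}}\le2,\qquad\langle z'',v_N\rangle\le\tfrac12 .$$
The third piece of $\phi$ gives
$$1-\nu_k-8\phi(x)-d_x\le\langle z,v_N\rangle\le1+\nu_k-\lambda/2 .$$
Thus $\lambda\le4\nu_k+16\phi(x)+2d_x$, and
$$\|x-s_N\|_{Q^{-1}}\le\min\{5d_x+32\phi(x)+9\nu_k,\ d_x+2\}.$$
Put $t=\|w-w^*\|_{Q^{-1}}$. Multiplying by $a_k$ and using $|w^*-u_k|\le R_{k+1}$, we obtain for every $k$
$$t\le32F(w)/a_k+10R_{k+1},\qquad t\le F(w)/R_k+3a_k .$$

We may assume $t>0$. Since $t\le2R_1$, some $k$ satisfies $20R_{k+1}<t\le20R_k$. If $t\le6a_k$, the first inequality gives $F(w)\ge a_kt/64\ge t^2/384$. Otherwise the second gives $F(w)\ge R_kt/2\ge t^2/40$. □

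**Blind points.** A *stage* is a pair $(k,J)$ with $1\le J\le N-1$. Stages are ordered lexicographically. The *data* of a stage are all earlier blocks, together with $U_1,\dots,U_J$ and $v_1,\dots,v_{J-1}$ of block $k$. Its *secret* is $v_J$.

A point $w$ has two *test vectors* at this stage, namely $x=(w-u_{k-1})/a_k$ and $y=x-\mathrm{proj}_{\mathcal C_J}(x)$. Both are determined by $w$ and the data. Let $\theta=N^{-3/2}/100$. We call $w$ *blind* at $(k,J)$ if each $z\in\{x,y\}$ satisfies

- (A) $\langle z,v_J\rangle\le\gamma|P_Jz|$;
- (B) $|P_iz|\le\theta|z|$ for all $J<i\le N$.

Let $\phi^\circ$ be the maximum of the following pieces of $\phi$: the first two, the $q_j$ with $j<J$, and the pieces $2|P_jx|-3$ with $j\le J$. It depends only on the data.

**Lemma 5.** *Let $w$ be blind at $(k,J)$. Then:*

*(a) $\mathrm{proj}_{\mathcal C}(x)=\mathrm{proj}_{\mathcal C_J}(x)$.*

*(b) $\phi(x)=\max\{\phi^\circ(x),q_J(x)\}\ge1/4$. If $|x|>7\sqrt N$, then $q_J(x)<\phi^\circ(x)$.*

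*(c) $F_l(w)<F_k(w)$ for $l>k$. If $|x|\le7\sqrt N$, then $F_l(w)=0$ for $l<k$.*

*Proof.* (a) Let $h_j$ be the support function of $B_j$. For $i>J$, conditions (A) and (B) give
$$\begin{aligned}h_i(y)-h_J(y)&=\sum_{J\le j<i}\langle y,v_j\rangle+\gamma|P_iy|-\gamma|P_Jy|-\frac{\gamma(i-J)}N|y|\\&\le(i-J)\Big(\theta-\frac\gamma N\Big)|y|\le0 .\end{aligned}$$
So $\mathrm{proj}_{\mathcal C_J}(x)$ maximizes $\langle y,\cdot\rangle$ over all of $\mathcal C$. This is the optimality condition for projection onto $\mathcal C$.

(b) By (A), $q_J(x)\ge\frac12-\frac J{4N}\ge\frac14$. By (B), every piece other than $q_J$ and those of $\phi^\circ$ is at most
$$\frac12-\frac{J+1}{4N}+2\theta|x| .$$
This is less than $q_J(x)$ if $|x|\le7\sqrt N$, and less than $|x|/\sqrt N-2$ otherwise.

Now let $|x|>7\sqrt N$. If $|P_Jx|\le4$, then $q_J(x)<5<|x|/\sqrt N-2$. If $|P_Jx|>4$, then $q_J(x)<2|P_Jx|-3$.

(c) Put $s=|x|/\sqrt N$. By (b),
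$$F_k(w)\ge a_k^2\max\{1/4,\,s-2\}\ge a_k^2(s+2)/17 .$$
For $l>k$, the Lipschitz bound and (4) give
$$F_l(w)\le2R_{k+1}|w-u_l|\le2N^{-3/2}a_k^2(s+2)<F_k(w).$$
If $s\le7$ and $l<k$, then $|w-u_l|\le8\sqrt N\,a_{l+1}\le R_{l+1}$, and (4) applies. □

**The oracle.** If $w$ is blind at no stage, return an exact subgradient of $F$. Otherwise, let $(k,J)$ be the first stage at which it is blind. Let $g^\circ$ be a subgradient of a maximal piece of $\phi^\circ$ at $x$. All such choices follow fixed measurable rules, and we read $0/0$ as $0$. Define
$$\chi=\mathbf 1\{q_J(x)>\phi^\circ(x)\},\qquad\omega=\gamma\frac{P_Jx}{|P_Jx|}-g^\circ .$$
By Lemma 5,
$$R_k\frac y{|y|}+a_k\big(g^\circ+\chi(\omega-v_J)\big)\in\partial F_k(w).\tag{6}$$

If $|x|>7\sqrt N$, return an exact subgradient of the largest of $F_1,\dots,F_k$, using (6) for $F_k$. Here $\chi=0$, so both the comparison and the answer depend only on $w$ and the data.

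If $|x|\le7\sqrt N$, then $F(w)=F_k(w)$, and we return
$$R_k\frac y{|y|}+a_kg^\circ+\sigma\omega-\zeta.\tag{7}$$
The sign $\sigma\in\{\pm1\}$ has mean $a_k\chi$. Independently, $\zeta$ is drawn from the unit sphere of $U_J$ with density $1+a_kb_k\chi\langle\zeta,v_J\rangle$ relative to the uniform law. Then $E\zeta=a_k\chi v_J$, so (7) has mean (6).

The vector $\zeta$ conceals the secret. The sign $\sigma$ conceals which piece is active, since that would also reveal information about the secret.

**Lemma 6.** *With probability at least $0.99$ over the blocks, the problem satisfies Assumptions 1 and 2 with*
$$L=4,\qquad\beta=\frac1{192\cdot13N},\qquad H=\frac{Q^{-1}}{192},\qquad\rho=\infty,\qquad\Delta=\frac{L^2}{\kappa\beta}.$$

*Proof.* Both growth conditions follow from Lemma 4 and (5).

Let $\Pi_k$ project onto the span of the vectors $v_{l,i}$ with $l>k$. Given blocks $1,\dots,k$, this span is uniformly distributed in the orthogonal complement of their vectors $v_{l,i}$, and has dimension at most $KN$. Take a $\frac12$-net of size at most $5^{b_k}$ on the unit sphere of each $U_{k,j}$, and apply (3) with $t=2b_k+10\ln T_K$. With probability at least $0.99$, every unit vector $\zeta$ of every $U_{k,j}$ satisfies $|\Pi_k\zeta|\le N^{-1/2}$.

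Such a vector is orthogonal to every $v_{l,i}$ with $l\le k$ other than $v_{k,j}$. Therefore
$$\|\zeta\|_Q^2\le1+m^3+12N|\Pi_k\zeta|^2\le m^3+13=:\mu^2 .$$

Exact subgradients of $F$ have norm at most $2N^{-2}$. The vector $g^\circ$ either has norm at most $N^{-1/2}$, or lies in a single $U_j$ and has norm at most 2. Hence $\|g^\circ\|_Q\le2\mu$. By (7), every answer satisfies $|g|\le4$ and $\|g\|_Q\le4\mu$. Finally,
$$\|g\|_{H^{-1}}^2\le192\cdot16\mu^2=\frac{m^3+13}{13N}\cdot\frac{L^2}\beta\le\frac{L^2}{\kappa\beta}$$
by the choice of $N$. □

**A simulation.** Treat each $\hat w_{T_k}$ as an extra query whose answer is ignored. There are then at most $2T_K$ queries. We simulate the interaction, starting at stage $(1,1)$. At stage $(k,J)$, the pending query is handled as follows.

- If (A) fails, move to the next stage with the same query. Stop if there is no next stage.
- Otherwise, *presume* that $|P_iz|\le\theta|z|$ for all $i>J$ and all test vectors $z$ of the query at stages $(k,1),\dots,(k,J)$. Under this presumption, the query is blind at $(k,J)$, and its first blind stage can be computed from the current data. Answer by the oracle's rule for that stage.

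The simulation up to the end of a stage depends only on that stage's data, its secret and independent random seeds. As long as all presumptions are correct, it coincides with the real interaction run with the same seeds.

**Lemma 7.** *Let $n=\lfloor4T_k/N\rfloor$. The probability that a given stage of block $k$ is entered and then left before it has answered $n$ queries is at most $a_k$.*

*Proof.* Write $a=a_k$ and $b=b_k$, so that $n\le\gamma^2/(8a^2)$. Condition on the data and on the history at entry. The secret is still uniform on the unit sphere of $U_J$.

Let $\mathbb P$ be the law of the secret and the next $n$ rounds when failures of (A) are ignored. Define $\mathbb P_0$ in the same way, but with $\chi=0$ in every answer (7) that belongs to this stage. Let $\mathcal F$ be the event that one of these queries fails (A). It suffices to bound $\mathbb P(\mathcal F)$.

Under $\mathbb P_0$, the queries are independent of the secret. Hence (3) gives $\mathbb P_0(\mathcal F)\le2ne^{-\gamma^2b/2}$.

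The likelihood ratio of one pair $(\sigma,\zeta)$ is $(1+a\chi\sigma)(1+ab\chi\langle\zeta,v_J\rangle)$. Its conditional second moment under $\mathbb P_0$ is at most $(1+a^2)(1+a^2b)\le e^{2a^2b}$. So the likelihood ratio of all $n$ rounds has second moment at most $e^{\gamma^2b/4}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal F)^2\le2ne^{-\gamma^2b/4}\le2na^4\le a^2 .\qquad\square$$

*Proof of Theorem 2.* Condition on the data and secret of a stage $(k,J)$, and on the seeds. All test vectors used in that stage are then fixed. Each $U_i$ with $i>J$ is uniformly distributed among the $b_k$-dimensional subspaces of a space of dimension at least $d/2$.

The simulation presumes at most $4KN^3T_K\le T_K^3$ inequalities in total. Apply (3) with $t=10\ln T_K$ and use $d\ge CN^3\ln T_K$. With probability at least $0.99$, all presumptions are correct.

By Lemma 7, the probability that some stage is left early is at most $N\sum_ka_k\le0.01$. Together with Lemma 6, all three good events hold with probability at least $0.97$.

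On these events, the stages of block $k$ answer at least $(N-1)\lfloor4T_k/N\rfloor\ge2T_k$ queries before the block is left. The estimate $\hat w_{T_k}$ is query number $T_k+k\le2T_k$. It is therefore blind at a stage of some block $l\le k$. By Lemma 5(b),
$$\mathcal E(\hat w_{T_k})\ge\frac{a_l^2}4\ge\frac{a_k^2}4=\frac{\gamma^2N}{128\,T_k}\ge\frac{cL^2}{\beta T_k}.$$
Averaging over the blocks gives a fixed admissible problem on which this holds for all $k$ with probability at least $0.9$. □

## 5. Convex sample losses

The oracle (7) is bounded and unbiased, but it need not be the subgradient of a convex sample loss. At a single horizon, the lower bound also holds for convex losses, provided the bound $L$ is imposed in mean square.

**Theorem 3.** *For $K=1$, Theorem 2 remains true with $g(w)\in\partial f(w,z)$ for convex losses $f(\cdot,z)$ and i.i.d. samples $z$, if the condition $|g(w)|\le L$ is replaced by $E|g(w)|^2\le L^2$.*

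*Proof.* Write $a=a_1$ and $x=w/a$. Let $z$ be Bernoulli with mean $a^2$, and put
$$f(w,z)=aR_1\,\mathrm{dist}(x,\mathcal C)+z\,\phi(x).$$
These losses are convex, and their mean is $F$. At a blind point, use its first blind stage and return
$$R_1\frac y{|y|}+\frac za\big(g^\circ+\chi(\omega-v_J)\big).$$
Elsewhere, form the answer from a subgradient of the distance and a subgradient of a maximal piece of $\phi$. As in Lemma 6, $E|g|^2\le16$ and $E\|g\|_Q^2\le16\mu^2$.

Run the same simulation, but also move to the next stage after each answer with $z=1$. The queries tested within a stage are now independent of its secret. By (3), the probability that (A) ever fails is at most $4NT_1a^8\le0.01$. The presumptions are correct with probability at least $0.99$, as before.

The number of ones among $T_1$ samples has mean $\gamma^2N/32$. By Markov's inequality, it is at most $N-2$ with probability at least $0.99$. On these three events, $\hat w_{T_1}$ is blind at some stage, so its error is at least $a^2/4$. Averaging over the block completes the proof. □

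## 6. Conclusion

Local strong convexity of the expected objective is enough to attain the fast rate of the best Euclidean norm, without knowing that norm and without smoothness. The cost is a finite set of exceptional time scales. In the oracle model, its worst-case size is linear in the dimension up to logarithmic factors, and no method can substantially improve on plain OPG at those scales.

Three questions remain open. The two bounds on the number of exceptional scales differ by a polynomial in $\kappa$. Our lower bounds do not cover convex sample losses whose subgradients are also bounded almost surely. They also use curvature at the optimum only, and we do not know whether strong convexity at every point makes the norm easier to learn.
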